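\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{\Large Nonexistence of Solutions and Divergent Algorithms in\\ Orthogonal Nonnegative Matrix Factorizations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: We ask whether the penalized uni-orthogonal and bi-orthogonal nonnegative matrix factorizations have solutions. We find all sizes for which they always do. For every other size, the infimum is not attained for an open set of data and small penalty weights. Weights above $5\|\A\|_2^2$ restore existence in all dimensions, but no weight restores convergence: for every choice of the weights, the additive update algorithms diverge to infinity on open sets of data and starting points. For $K$ random binary factors and small weights, existence has a sharp threshold at an explicit multiple of $K^2\ln K$ samples.

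\section{Introduction}

Given $\A\in\mathbb{R}_+^{M\times N}$ and $K\le\min(M,N)$, nonnegative matrix factorization (NMF) looks for $\B\in\mathbb{R}_+^{M\times K}$ and $\C\in\mathbb{R}_+^{K\times N}$ with $\A\approx\B\C$. Ding et al.~\cite{Ding} added orthogonality constraints so that the factors indicate clusters. Mirzal \cite{Mirzal} turned these constraints into the penalty $P(\C)=\|\C\C^T-\I\|^2$, which gives the uni-orthogonal (UNMF) and bi-orthogonal (BNMF) problems
\begin{align}
\min_{\B,\C\ge\m0}\;J&=\tfrac12\|\A-\B\C\|^2+\tfrac{\alpha}{2}P(\C),\label{unmf}\\
\min_{\B,\m S,\C\ge\m0}\;J&=\tfrac12\|\A-\B\m S\C\|^2+\tfrac{\alpha}{2}P(\C)+\tfrac{\beta}{2}P(\B^T).\label{bnmf}
\end{align}
Here $\m S$ is $K\times K$, $\alpha,\beta>0$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ will be the spectral norm. The algorithms of \cite{Mirzal,Mirzal14,Mirzal17} are presented as convergent, and have been used as such in later comparisons \cite{Asadi}. The guarantee rests on the assertion that the iterates are bounded \cite[theorems 16 and 32]{Mirzal}.

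This paper asks whether eq.~\ref{unmf} and \ref{bnmf} have solutions in the first place. There is good reason to expect so. The standard NMF ($\alpha=0$) always has a solution, and so does the exactly orthogonal NMF ($\alpha=\infty$). Moreover, $P$ contains the term $(\|\m c_r\|^2-1)^2$ for each row $\m c_r$ of $\C$, which appears to fix the scales. We will show that a factor can nevertheless evade the penalty. Its row of $\C$ shrinks to zero at a bounded cost, its column of $\B$ grows without bound, and their product continues to fit the data. The results are the following.
\begin{enumerate}
\item UNMF has a solution for all data and weights if and only if $K\le2$ or $K=N$. For BNMF the condition is $K\le2$ or $K=M=N$. In the other cases existence fails on an open set of data (theorems \ref{none} and \ref{class}).
\item Weights above $5\|\A\|_2^2$ always give a solution (theorem \ref{exist}).
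\item For every choice of the weights, the algorithms diverge on open sets of data and starting points (theorem \ref{diverge}). In particular the convergence guarantee of \cite{Mirzal} is false.
\item Suppose the data are generated with a coefficient matrix of independent Bernoulli($p$) entries and $\alpha$ is small. Then existence for UNMF has a sharp threshold at $N=\frac{2p^3}{(1-p)(1+p)^2}K^2\ln K$ (theorem \ref{threshold}). With unequal densities, it can fail however large $N$ is (theorem \ref{unequal}).
\end{enumerate}

Nonexistence is known for NMF with a homogeneous penalty on only one factor \cite{Marmin,Cohen}. There, shrinking the penalized factor always helps, which is not so for $P$. The closest earlier work belongs to frame theory. Minimizing $P$ over the lengths of fixed vectors is the scaling problem of Chen et al.~\cite{Chen}, and Casazza and Chen \cite[examples 13 and 14]{Casazza} showed that its solution can give zero length to some of the vectors. We use this mechanism. It does not settle the question for a factorization, because the directions are variables too. Indeed, those two examples are square, so as data they are fitted exactly with $\C=\I$. One needs data that lock the directions, and for the third result the lock must hold against an arbitrarily strong penalty. The form of the first result follows de Silva and Lim's work on tensor approximation \cite{deSilva}.

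\section{Additive update algorithms}\label{algs}

The algorithms in \cite{Mirzal} extend Lin's modification \cite{Lin} of the Lee--Seung rules \cite{Lee}. Let $\m L=\B$ for UNMF and $\m L=\B\m S$ for BNMF, and call $\|\A-\m L\C\|$ the \emph{residual}. For each block $\X$, the gradient $\nabla_\X J$ equals $H(\X)$ minus a nonnegative matrix, where
\begin{align*}
H(\C)&=\m L^T\m L\C+2\alpha\C\C^T\C, & H(\B)&=\B\C\C^T\quad\text{(UNMF)},\\
H(\m S)&=\B^T\B\m S\C\C^T, & H(\B)&=\B\m S\C\C^T\m S^T+2\beta\B\B^T\B\quad\text{(BNMF)}.
\end{align*}
A nonnegative point is \emph{stationary} if every block satisfies $\nabla_\X J\ge\m0$ and the complementary slackness $\X\odot\nabla_\X J=\m0$. Algorithm \ref{au} shows the method. With $\delta=\sigma=0$, its first trials are the multiplicative update rules.

\begin{algorithm}[h]
\caption{One iteration of the additive update algorithm ($\delta,\sigma\ge0$, $\mathrm{step}>1$).}\label{au}
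\begin{algorithmic}
\FOR{$\X=\B,\C$ (UNMF) or $\X=\B,\C,\m S$ (BNMF)}
\STATE $\bar x_{ij}\leftarrow x_{ij}$ if $(\nabla_\X J)_{ij}\ge0$, and $\bar x_{ij}\leftarrow\max(x_{ij},\sigma)$ otherwise
\STATE for $\delta'=\delta,\ \delta\times\mathrm{step},\ldots$, set $v_{ij}\leftarrow-\dfrac{\bar x_{ij}(\nabla_\X J)_{ij}}{H(\bar\X)_{ij}+\delta'}$, until $J(\X+\V)\le J(\X)$
\STATE $\X\leftarrow\X+\V$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that \cite{Mirzal} has $\alpha,\beta$ in place of $2\alpha,2\beta$ in the gradients and in $H$. Its printed updates are therefore those of algorithm \ref{au} for half the weights, while its acceptance test uses the full weights. We use the same weights in both places. Theorem \ref{none} refutes the convergence guarantee under either convention.

\section{Scaling of the factors}

Let $\m b_r$ and $\bl_r$ be the columns of $\B$ and $\m L$, and let $\m c_r$ be the rows of $\C$, written as column vectors. If $\m c_r=\sqrt{w_r}\,\m u_r$ with unit vectors $\m u_r$, then
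\begin{equation}
P(\C)=q(\m w)\equiv\m w^T\Z\m w-2\,\one^T\m w+K,\qquad z_{rs}=(\m u_r^T\m u_s)^2.\label{q}
\end{equation}
This is the quadratic studied in \cite{Chen,Casazza}. As $\Z$ is the Gram matrix of the matrices $\m u_r\m u_r^T$, the function $q$ is convex, and $\Z$ is positive definite when $\C$ has rank $K$. We also note that, by nonnegativity,
\begin{equation}
\|\m b_r\|\|\m c_r\|\le\|\B\C\|,\qquad s_{ij}\|\m b_i\|\|\m c_j\|\le\|\B\m S\C\|.\label{nn}
\end{equation}

\begin{theorem}\label{balance}
If a point satisfies the complementary slackness for UNMF or BNMF, and $\C$ has no zero row, then $\Z\m w=\one$.
\end{theorem}
\begin{proof}
Multiply $\m c_r$ by $t$, and divide column $r$ of $\B$ (UNMF) or of $\m S$ (BNMF) by $t$. By the complementary slackness, $dJ/dt=0$ at $t=1$. Only $P(\C)$ changes, so this derivative equals $2\alpha w_r(\Z\m w-\one)_r$.
\end{proof}

Define the \emph{relaxed problems} by replacing $P(\C)$ with $P(\T\C)$ and $P(\B^T)$ with $P(\T'\B^T)$. The new variables $\T=\mathrm{diag}(t_r)$ and $\T'$ are nonnegative diagonal matrices, and the residual term is unchanged.

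\begin{theorem}\label{relax}
Each relaxed problem has a minimizer in which the rows of $\C$, and for BNMF also the columns of $\B$, are unit vectors. If it has a minimizer with invertible $\T$ (and $\T'$), then the original problem has a solution.
\end{theorem}
\begin{proof}
A nonzero row of $\C$ can be normalized by adjusting $t_r$ and column $r$ of $\B$ or $\m S$. A zero row can be replaced by a nonnegative unit vector if $t_r$ and that column are set to zero. For BNMF the columns of $\B$ are treated in the same way. On normalized points the sublevel sets are compact, by eq.~\ref{nn} and $P(\T\C)\ge(t_r^2-1)^2$. This proves the first statement. The relaxed minimum is at most the original infimum, as we can take $\T=\T'=\I$. For invertible $\T,\T'$ it is the value of $J$ at $(\B\T^{-1},\T\C)$ or $(\B\T',\T'^{-1}\m S\T^{-1},\T\C)$.
\end{proof}

We call a nonnegative factorization $\B_*\C_*$ \emph{unique} if the product has rank $K$ and all its nonnegative factorizations with $K$ factors agree up to permutation and rescaling. The next fact is standard, see \cite{Laurberg}.

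\begin{theorem}\label{stable}
Let $\B_*\C_*$ be unique, and let $\B^k,\C^k\ge\m0$ with $\B^k\C^k\to\B_*\C_*$. After permuting and rescaling the factors, $(\B^k,\C^k)\to(\B_*,\C_*)$.
\end{theorem}
\begin{proof}
For large $k$, $\C^k$ has rank $K$, so its rows can be normalized. The sequence is then bounded by eq.~\ref{nn}, and each of its limit points is a factorization of $\B_*\C_*$.
\end{proof}

\section{Existence of solutions}

\subsection{The solvable cases}

\begin{theorem}\label{exist}
Let $\kappa_n=\min\{5,\,n^2/(n-K+1)^2\}$. UNMF has a solution if $K\le2$, or $K=N$, or $\alpha>\kappa_N\|\A\|_2^2$. BNMF has a solution if $K\le2$, or $K=M=N$, or both $\alpha>\kappa_N\|\A\|_2^2$ and $\beta>\kappa_M\|\A\|_2^2$.
\end{theorem}
\begin{proof}
\emph{Case 1}: $K=N$ for UNMF, or $K=M=N$ for BNMF. Taking the penalized factors equal to $\I$ and the remaining factor equal to $\A$ gives $J=0$.

\noindent\emph{Case 2}: $K\le2$. Take a normalized relaxed minimizer. The equation $\Z\m w=\one$ has the positive solution $w_1=1$ if $K=1$, and $w_1=w_2=1/(1+z_{12})$ if $K=2$. This solution minimizes $q$, so $\T$ and likewise $\T'$ can be chosen invertible.

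\noindent\emph{Case 3}: large weights. Take a normalized relaxed minimizer and suppose $t_r=0$. We will remove factor $r$ and then reuse it to lower the penalty.

The column $\bl_r$ can be rescaled without changing the penalties, so $\bl_r^T(\A-\m L\C)\m c_r=0$. Therefore
\[
\|\bl_r\|^2\le\bl_r^T\m L\C\m c_r=\bl_r^T\A\m c_r\le\|\A\|_2\|\bl_r\|.
\]
Setting $\bl_r$ and $\m c_r$ to zero thus raises the squared residual by $\|\bl_r\|^2\le\|\A\|_2^2$, and leaves the penalties unchanged.

Next choose a column index $n$. Let the new $\bl_r$ be $\m L$ times column $n$ of $\C$. (For BNMF, let column $r$ of $\m S$ be $\m S$ times column $n$ of $\C$.) Then replace column $n$ of $\C$ by the $r$-th coordinate vector, and set $t_r=1$. The product $\m L\C$ does not change. Let $\m Y=\T\C$ and $\m G=\m Y^T\m Y$ before this operation. We have $P(\m Y)=\|\m G-\I_N\|^2-(N-K)$, and the operation replaces row and column $n$ of $\m G$ by those of $\I_N$. So $P$ decreases by
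\[
\Delta_n=(1-g_{nn})^2+2\sum_{i\ne n}g_{in}^2 .
\]
If some $\Delta_n\ge1/\kappa_N$, we have contradicted the minimality.

Whenever $t_s>0$, the optimality of $t_s$ gives $(\Z\m w)_s=1$ with $w_s=t_s^2$, and so $t_s\le1$. Hence $\mathrm{tr}\,\m G\le K-1$, and some $n$ has $\Delta_n\ge(1-(K-1)/N)^2$.

It remains to find $n$ with $\Delta_n\ge1/5$. Call row $s$ of $\m Y$ heavy if $t_s^2\ge2/5$, and light otherwise. Let there be $j$ heavy rows, and for each of them mark one column that holds its largest entry. At least $N-j$ columns are unmarked, and at most $K-1-j$ light rows are nonzero. So in some unmarked column $n$, the light rows contribute at most $2/5$ to $g_{nn}$. Let $x$ be the contribution of the heavy rows. Each of them has $y_{sn}^2\le t_s^2/2$, so
\[
\sum_{i\ne n}g_{in}^2\ge\sum_sy_{sn}^2(t_s^2-y_{sn}^2)\ge\frac x5,\qquad
\Delta_n\ge\max\Big(\frac35-x,0\Big)^2+\frac{2x}5\ge\frac15 .
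\]
Thus $\T$ is invertible. The same argument for $\A^T$ shows that $\T'$ is invertible, and theorem \ref{relax} applies.
\end{proof}

\subsection{The unsolvable cases}

From here to the end of section \ref{div}, let $3\le K\le M$ and $K<N$. For $0<y\le1$ define
\[
\m F_y=\begin{bmatrix}1&0&2y&y\\0&1&2y&y\\1&1&5y&0\end{bmatrix},\quad
\hat\C_y=\begin{bmatrix}\m F_y&\m0&\m0\\\m0&\I_{K-3}&\m0\end{bmatrix}\in\mathbb{R}_+^{K\times N},\quad
\hat\B=\begin{bmatrix}\I_K\\\m0\end{bmatrix}\in\mathbb{R}_+^{M\times K},
\]
and $\A_y=\gamma_y\hat\B\hat\C_y$ with $\gamma_y=1/\|\m F_y\|_2$. Then $\|\A_y\|_2=1$, and $\gamma_y\to1/\sqrt3$ as $y\to0$. We need two properties of these data: the zeros of $\m F_y$ lock the directions of the rows, and the third row is so close to the sum of the first two that its best length is zero. They are established in theorems \ref{unique} and \ref{key}.

\begin{theorem}\label{unique}
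The factorization $\hat\B\hat\C_1$ is unique.
\end{theorem}
\begin{proof}
The product has rank $K$. In any nonnegative factorization, each of the $K$ rank-one terms is supported in one diagonal block. By rank, three of them belong to $\m F_1$ and one to each diagonal entry of $\I_{K-3}$. So it suffices to show that if $\m F_1=\B\C$ with $\B,\C\ge\m0$ and $\B$ invertible, then each row of $\B$ has two zeros.

The vectors $\m f_1=(0,1,1)^T$, $\m f_2=(1,0,1)^T$, $\m f_3=(1,1,0)^T$ are columns of $\m F_1$, and $\m f_i$ is a combination of those columns of $\B$ that vanish in row $i$. Thus row $i$ of $\B$ has one or two zeros, and if it has only one, a column of $\B$ is a multiple of $\m f_i$.

Suppose two rows have two zeros each. Their nonzero entries lie in different columns, so no column is positive in both rows. Hence the remaining row has two zeros as well, as required. Otherwise two rows $i,j$ have one zero each. Then $\B$ contains multiples of $\m f_i$ and $\m f_j$, so the remaining row also has one zero, and the columns of $\B$ are multiples of $\m f_1,\m f_2,\m f_3$. This is impossible, because $x_1+x_2-x_3$ is nonnegative on these vectors and negative on the column $(2,2,5)^T$ of $\m F_1$.
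\end{proof}

\begin{theorem}\label{key}
There are $\varepsilon,y_0>0$, depending only on $M,N,K$, with the following property. If $0<y\le y_0$, $\B,\C\ge\m0$, and $\|\A_y-\B\C\|\le\varepsilon y$, then
\begin{enumerate}
\item[(a)] $\|\m b_r\|\|\m c_r\|\ge1/2$ for all $r$;
\item[(b)] $\Z\m w\ne\one$;
\item[(c)] $P(\C)=1+\zeta^2$ for some $\zeta\ge0$, and if $\zeta\le1$, then $\|\C\|_2^2\le1+2\zeta$ and $\|\C\C^T\C-\C\|\le4\zeta$.
\end{enumerate}
Moreover, there is a positive diagonal matrix $\T_y$ with $P(\T_y\hat\C_y)<1+50y^4$.
\end{theorem}
\begin{proof}
The symbol $o(\cdot)$ refers to $\varepsilon,y\to0$, uniformly in $\B,\C$. Let $\m D$ be the diagonal matrix that divides columns 3 and 4 by $y$. Then $\|\gamma_y\hat\B\hat\C_1-\B\C\m D\|\le\varepsilon$. By theorems \ref{stable} and \ref{unique}, a permuted and rescaled copy $(\B',\C')$ of $(\B,\C)$ satisfies $\B'=\gamma_y\hat\B+o(1)$ and $\C'\m D=\hat\C_1+o(1)$. Every row of $\hat\C_1$ has an entry 1 outside columns 3 and 4, and $1/\sqrt3>1/2$, so (a) follows.

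Where $\hat\C_y$ has a zero entry, nonnegativity gives the better bound $b'_{rr}c'_{rn}\le\varepsilon y$, that is, $c'_{rn}=o(y)$. Rescaling does not affect the directions $\m u_r$. So, after renumbering the factors and with coordinate vectors $\m e_n$,
\begin{align*}
\m u_r&=\m e_r+y(2\m e_3+\m e_4)+o(y)\quad(r=1,2),\qquad\m u_r=\m e_{r+1}+o(y)\quad(r\ge4),\\
\m u_3&=a'\m e_1+b'\m e_2+\tfrac{5y}{\sqrt2}\m e_3+o(y),\qquad a',b'=\tfrac1{\sqrt2}+o(1).
\end{align*}
Since all entries are nonnegative, $\rho\equiv\m u_1^T\m u_2\ge(5-o(1))y^2$. Write $\m u_3=a\m u_1+b\m u_2+\m v$ with $\m v$ orthogonal to $\m u_1,\m u_2$. Then $a,b=1/\sqrt2+o(1)$, and
\[
\|\m v\|^2\le\|\m u_3-a'\m u_1-b'\m u_2\|^2=\big\|\tfrac y{\sqrt2}(\m e_3-2\m e_4)+o(y)\big\|^2=\big(\tfrac52+o(1)\big)y^2 .
\]
Using $1=a^2+b^2+2ab\rho+\|\m v\|^2$, we obtain
\begin{equation}
z_{13}+z_{23}=(a+b\rho)^2+(b+a\rho)^2\ge1+2ab\rho-\|\m v\|^2\ge1+\big(\tfrac52-o(1)\big)y^2.\label{margin}
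\end{equation}

Deleting row and column 3 from $\Z$ leaves $\I+o(y^2)$. Hence there is a vector $\m w^*$ with $w_3^*=0$, and with $w_r^*=1+o(y^2)$ and $(\Z\m w^*)_r=1$ for $r\ne3$. By eq.~\ref{margin},
\[
\mu\equiv(\Z\m w^*)_3-1\ge\big(\tfrac52-o(1)\big)y^2 .
\]
We fix $\varepsilon,y_0$ so small that (a) holds, the $\m u_r$ with $r\ne3$ are independent, $\mu>0$, and $2\mu\ge\|\m v\|^2$.

Let $\m\Pi$ be the orthogonal projector onto the span of the $\m u_r$ with $r\ne3$. Let $\m G=\C^T\C$ and $\m G^*=\sum_rw_r^*\m u_r\m u_r^T$. Then $q(\m w^*)=\|\m G^*\|^2-2\,\mathrm{tr}\,\m G^*+K=1+\|\m G^*-\m\Pi\|^2$. Expanding $q$ about $\m w^*$ gives
\begin{equation}
P(\C)=q(\m w)=1+\|\m G^*-\m\Pi\|^2+\|\m G-\m G^*\|^2+2\mu w_3.\label{expand}
\end{equation}
By (a), $w_3>0$. So $q(\m w)>q(\m w^*)$, and $\m w$ is not a critical point of the convex function $q$. This is (b).

Eq.~\ref{expand} also gives $P(\C)\ge1$, $\|\m G-\m\Pi\|\le\sqrt2\zeta$, and $\|\C(\I-\m\Pi)\|^2\le w_3\|\m v\|^2\le\zeta^2$. Thus $\|\C\|_2^2\le1+\sqrt2\zeta$, and (c) follows from $\C\C^T\C-\C=\C(\m G-\m\Pi)-\C(\I-\m\Pi)$.

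Finally, for $\C=\hat\C_y$ we have $\rho=5y^2/(1+5y^2)$, $w_1^*=w_2^*=1/(1+\rho^2)$, and $w_r^*=1$ for $r\ge4$. So $q(\m w^*)=1+2\rho^2/(1+\rho^2)<1+50y^4$. This inequality survives when $w_3^*$ is replaced by a small positive number, which gives $\T_y$.
\end{proof}

For the data $\A_y$, the points
\begin{equation}
(\gamma_y\hat\B\T_y^{-1},\ \T_y\hat\C_y)\quad\text{and}\quad(\hat\B,\ \gamma_y\T_y^{-1},\ \T_y\hat\C_y)\label{points}
\end{equation}
therefore have zero residual and $2J<\alpha(1+50y^4)$.

\begin{theorem}\label{none}
Fix $y\le\min(y_0,1/3)$, put $\eta=\varepsilon y/4$, and let $\A\ge\m0$ satisfy $\|\A-\A_y\|\le\eta$. For all $\alpha,\beta>0$, every stationary point of UNMF or BNMF has residual greater than $3\eta$. If $\alpha\le\eta^2$, then $\inf2J\le3\eta^2$, and so neither problem has a solution.
\end{theorem}
\begin{proof}
If the residual is at most $3\eta$, then $\|\A_y-\m L\C\|\le\varepsilon y$. Parts (a) and (b) of theorem \ref{key}, together with theorem \ref{balance}, show that the point is not stationary. The points in eq.~\ref{points} have $2J\le\eta^2+2\alpha$, whereas a solution would be stationary and have $2J>9\eta^2$.
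\end{proof}

This obstruction does not depend on the algorithm. For these data and $\alpha\le\eta^2$, a sequence that starts with $2J<9\eta^2$ and does not increase $J$ has no stationary limit point. The results of this section combine as follows.

\begin{theorem}\label{class}
Let $K\le\min(M,N)$ be arbitrary. UNMF has a solution for all data and weights if and only if $K\le2$ or $K=N$, and BNMF does if and only if $K\le2$ or $K=M=N$. In every other case there is a nonempty open set of positive data with no solution for any sufficiently small weights.
\end{theorem}
\begin{proof}
Apply theorems \ref{exist} and \ref{none}. For BNMF with $3\le K=N<M$, apply theorem \ref{none} to the transposed problem.
\end{proof}

\section{Divergence analysis}\label{div}

We now fix arbitrary $\alpha,\beta>0$, so a solution may well exist. For positive $\A$ with $\|\A-\A_y\|<\varepsilon y/2$, let $\Omega$ be the set of positive points that satisfy
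\begin{equation}
2J<\alpha(1+50y^4),\qquad\|\A-\m L\C\|<\varepsilon y/2 .\label{omega}
\end{equation}
For small $y$, three statements lead to the divergence:
\begin{enumerate}
\item the first trial for a penalized block is short and decreases $J$ (theorem \ref{step}),
\item the algorithm cannot leave $\Omega$ (theorem \ref{trap}), and
\item iterates that stay in $\Omega$ have no limit point (theorem \ref{diverge}).
\end{enumerate}
We will use the inequality of Lee and Seung \cite{Lee}: for a symmetric nonnegative matrix $\m H$ and a positive vector $\m x$,
\begin{equation}
\m v^T\m H\m v\le\sum_iv_i^2(\m H\m x)_i/x_i.\label{ls}
\end{equation}
It follows from $2v_iv_j\le v_i^2x_j/x_i+v_j^2x_i/x_j$.

\paragraph{A.~The update of a penalized block}

No upper bound on $\m L$ is assumed below, since $\m L$ is going to diverge.

\begin{theorem}\label{step}
Fix $\lambda>0$. Let $\m L,\C$ be positive, with $\|\bl_r\|\ge1/4$ for all $r$ and
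\[
\|\A-\m L\C\|\le\lambda y^2,\qquad\|\C\C^T\C-\C\|\le\lambda y^2,\qquad\|\C\|_2^2\le1+\lambda y^2 .
\]
For sufficiently small $y$, the first trial $\V$ for the block $\C$ satisfies $\|\m L\V\|=O(y^2)$ and $J(\C+\V)\le J(\C)-\|\V\|^2/64$. The bound on $y$ and the implied constant depend only on $\alpha,\lambda,K$.
\end{theorem}
\begin{proof}
Put $d_{rn}=(H(\bar\C)_{rn}+\delta)/\bar c_{rn}\ge\|\bl_r\|^2$. Since $\nabla_\C J=\m L^T(\m L\C-\A)+2\alpha(\C\C^T\C-\C)$,
\begin{align*}
Q&\equiv-\langle\nabla_\C J,\V\rangle=\sum_{r,n}d_{rn}v_{rn}^2=\sum_{r,n}\frac{(\nabla_\C J)_{rn}^2}{d_{rn}}\\
&\le2K\|\A-\m L\C\|^2+128\alpha^2\|\C\C^T\C-\C\|^2=O(y^4).
\end{align*}
As $\bar\C\ge\C$, we also have $Q\ge Q_1+2\alpha Q_2$, where
\[
Q_1=\sum_{r,n}v_{rn}^2\frac{(\m L^T\m L\bar\C)_{rn}}{\bar c_{rn}},\qquad
Q_2=\sum_{r,n}v_{rn}^2\frac{(\bar\C\C^T\C)_{rn}}{\bar c_{rn}} .
\]
Applying eq.~\ref{ls} to the columns and to the rows of $\V$ gives $Q_1\ge\|\m L\V\|^2$ and $Q_2\ge\|\V\C^T\|^2$. Also $Q_1\ge\|\V\|^2/16$. So $\|\m L\V\|$ and $\|\V\|$ are $O(y^2)$. The exact change of the objective is
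\begin{align*}
J(\C+\V)-J(\C)&=-Q+\tfrac12\|\m L\V\|^2+\alpha\langle\C\C^T-\I,\V\V^T\rangle+\tfrac\alpha2\|\V\C^T+\C\V^T+\V\V^T\|^2\\
&\le-Q+\tfrac12Q_1+\alpha\lambda y^2\|\V\|^2+2\alpha Q_2+O(\|\V\|^3)\\
&\le-\big(\tfrac1{32}-O(y^2)\big)\|\V\|^2 .\qedhere
\end{align*}
\end{proof}

\paragraph{B.~The invariance of $\Omega$}

\begin{theorem}\label{trap}
Let $y$ be sufficiently small in terms of $M,N,K,\alpha,\beta$. At every point of $\Omega$ and for every block, the first trial $\V$ is accepted and leads to a point of $\Omega$. The decrease of $J$ is at least $\|\V\|^2/64$ for a penalized block, at least $\frac12\sum_{i,r}\|\m c_r\|^2v_{ir}^2$ for $\B$ in UNMF, and at least $\frac12\sum_{i,j}\|\m b_i\|^2\|\m c_j\|^2v_{ij}^2$ for $\m S$.
\end{theorem}
\begin{proof}
The data and the factors are positive, so $\nabla_\X J<H(\X)\le H(\bar\X)$. An entry with nonnegative gradient is thus multiplied by a positive number, and the other entries increase. Positivity is therefore preserved.

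On $\Omega$, theorem \ref{key} applies to $(\m L,\C)$ and gives $P(\C)=1+\zeta^2$. By eq.~\ref{omega},
\begin{equation}
\|\A-\m L\C\|^2+\alpha\zeta^2+\beta P(\B^T)<50\alpha y^4,\label{small}
\end{equation}
where the last term on the left is absent for UNMF.

\noindent\emph{Case 1}: the block $\C$. By eq.~\ref{small} and parts (a) and (c) of theorem \ref{key}, we have $\|\m c_r\|\le2$ and $\|\bl_r\|\ge1/4$, and the hypotheses of theorem \ref{step} hold with $\lambda$ independent of $y$. So $J$ decreases as stated. The new residual is $O(y^2)$, which is less than $\varepsilon y/2$.

\noindent\emph{Case 2}: the block $\B$ in BNMF. By eq.~\ref{small}, $\|\B^T\B-\I\|=O(y^2)$. Hence $\|\B\|_2^2\le1+O(y^2)$ and $\|\B\B^T\B-\B\|=O(y^2)$. Part (a) of theorem \ref{key}, applied to $(\B,\m S\C)$, shows that the rows of $\m S\C$ have norm at least $1/4$. We conclude as in case 1, using theorem \ref{step} for $\A^T\approx(\m S\C)^T\B^T$ with weight $\beta$.

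\noindent\emph{Case 3}: an unpenalized block. Here $J$ is quadratic, and its Hessian $\m H$ is the nonnegative matrix of the linear map $H$. Put $d_i=((\m H\bar{\m x})_i+\delta)/\bar x_i\ge h_{ii}$. By eq.~\ref{ls}, the change of $J$ is $-\sum_id_iv_i^2+\frac12\m v^T\m H\m v\le-\frac12\sum_ih_{ii}v_i^2$, which is the stated bound. The penalties are unchanged, so the residual does not increase.
\end{proof}

\paragraph{C.~The divergence of algorithm \ref{au}}

\begin{theorem}\label{diverge}
Let $3\le K\le M$, $K<N$, and $\alpha,\beta>0$. For each of UNMF and BNMF there are an open set of positive data, containing matrices with $\|\A\|_2=1$, and a nonempty open set of positive starting points with the following property. For all these data and starting points, and all $\delta,\sigma\ge0$, algorithm \ref{au} accepts every first trial, $\min_r\|\m c_r^k\|\to0$, and
\[
\|\B^k\|\to\infty\quad\text{(UNMF)},\qquad\|\m S^k\|\to\infty\quad\text{(BNMF)}.
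\]
\end{theorem}
\begin{proof}
Take $y$ as in theorem \ref{trap}. The strict inequalities in eq.~\ref{omega} hold for $\A_y$ and the points in eq.~\ref{points}. They therefore hold on a product of neighborhoods, on which we also require $\|\A-\A_y\|<\varepsilon y/2$. Our open sets consist of the positive members of these neighborhoods. A small positive perturbation of $\A_y$, divided by its spectral norm, belongs to the first set.

By theorem \ref{trap} the iterates stay in $\Omega$, and the decreases of $J$ tend to zero. Suppose a subsequence of the iterates converges. Theorem \ref{key} applies at its limit, so no $\m b_r$ or $\m c_r$ vanishes there. Consider the blocks in the order of the algorithm. If the points entering a block update tend to this limit, the bounds in theorem \ref{trap} give $\V\to\m0$, so the points leaving it tend to the same limit. Along the subsequence $H(\bar\X)$ is bounded, and hence
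\[
|x_{ij}(\nabla_\X J)_{ij}|\le\big(H(\bar\X)_{ij}+\delta\big)|v_{ij}|\to0 .
\]
The limit thus satisfies the complementary slackness in every block. This contradicts theorem \ref{balance} and part (b) of theorem \ref{key}.

So no subsequence is bounded. The penalized factors are bounded by eq.~\ref{small}, and the norm of the remaining factor must tend to infinity. The product is bounded, and in BNMF the columns of $\B$ have norms close to one. Eq.~\ref{nn} now gives $\min_r\|\m c_r^k\|\to0$.
\end{proof}

Note that every positive $\A$ with $\|\A\|_2=1$ is an output of the preprocessing $\A\leftarrow\A\,\mathrm{diag}(\A^T\A\one)^{-1/2}$ used in \cite{Mirzal}. It is obtained from $\A\,\mathrm{diag}(\m x)$, where $\m x$ is the Perron vector of $\A^T\A$. So this preprocessing does not prevent the divergence. The boundedness proofs in \cite{Mirzal} fail where they infer from an unbounded entry that a row or column of another factor equals zero. It need only tend to zero.

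The level in eq.~\ref{omega} is also optimal. For UNMF, if $J\le J_0<\alpha/2$, then $(\|\m c_r\|^2-1)^2\le2J_0/\alpha<1$, and the sublevel set is compact by eq.~\ref{nn}. Since $y$ can be arbitrarily small, divergence can start below any level greater than $\alpha/2$.

\section{Results on random datasets}

The data used so far were built for the purpose. This section shows that nonexistence also occurs for UNMF in an ordinary planted model, in the limit of small weights. We call $\A$ \emph{solvable} if UNMF has a solution for all sufficiently small $\alpha$, and \emph{unsolvable} if it has none for all sufficiently small $\alpha$.

\begin{theorem}\label{criterion}
Let $\A=\B_*\C_*$ be unique, and form $\Z$ from the rows of $\C_*$. If $\Z^{-1}\one>\m0$, then $\A$ is solvable. If $\Z^{-1}\one$ has a negative entry, then $\A$ is unsolvable.
\end{theorem}
\begin{proof}
The points $(\B_*/t,t\C_*)$ with $t\to0$ show that $\inf2J\le\alpha K$. So minimizers of the original or the relaxed problem have residuals that tend to zero with $\alpha$. By theorem \ref{stable}, their matrices $\Z_\alpha$ tend to $\Z$ up to permutation. In the first case, for small $\alpha$ a normalized relaxed minimizer has $t_r^2=(\Z_\alpha^{-1}\one)_r>0$ by eq.~\ref{q}, and theorem \ref{relax} applies. In the second case, solutions along a sequence $\alpha\to0$ would have $\Z_\alpha^{-1}\one>\m0$ by theorem \ref{balance}, a contradiction.
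\end{proof}

\subsection{The datasets}

Let $K\ge2$ and $\A=\B_*\C_*$. The entries of $\C_*$ are independent, and those in row $r$ are Bernoulli($p_r$), where $p_0\le p_r\le1-p_0$ for a fixed $p_0>0$. The matrix $\B_*\ge\m0$ is arbitrary, except that $K$ of its rows form an invertible diagonal matrix. In terms of documents, topic $r$ occurs with probability $p_r$, and each topic has a word of its own. The next theorem is a variant of the usual sparsity arguments for uniqueness, cf.~\cite{Laurberg}.

\begin{theorem}\label{randunique}
If $N/K\to\infty$, then $\B_*\C_*$ is unique with probability tending to one.
\end{theorem}
\begin{proof}
Fix $r$ and reveal the columns of $\C_*$ one at a time. Suppose those in the hyperplane $x_r=0$ do not yet span it. Then they are annihilated by a nonzero linear form in the other coordinates. With probability at least $p_0^2$, the next column lies in the hyperplane and is not annihilated. So all $K$ hyperplanes are spanned, except with probability at most $K\Pr\{\mathrm{Bin}(N,p_0^2)<K\}\to0$. In that event $\A$ has rank $K$.

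If $\A=\B\C$, the diagonal rows of $\B_*$ give $\C_*=\m R\C$ with $\m R\ge\m0$ invertible. The columns of $\C_*$ that vanish in row $r$ are combinations of columns of $\m R$ that vanish in row $r$. So each row of $\m R$ has $K-1$ zeros, and $\m R$ is a scaled permutation.
\end{proof}

\subsection{Equal densities}

A threshold for the sign pattern of the solution of a Gram system also appears in the study of support vectors \cite{Ardeshir}, for a different random matrix and at a different scale.

\begin{theorem}\label{threshold}
Fix $p,\xi\in(0,1)$, let all $p_r=p$, let $K\to\infty$ and $N/K\to\infty$, and put
\[
N^*=\frac{2p^3}{(1-p)(1+p)^2}\,K^2\ln K .
\]
With probability tending to one, $\A$ is unsolvable if $N\le(1-\xi)N^*$, and solvable if $N\ge(1+\xi)N^*$.
\end{theorem}
\begin{proof}
We use two standard estimates. By Hoeffding's inequality \cite{Hoeffding}, a sum of independent centered variables with ranges of lengths $a_i$ exceeds $t>0$ with probability at most $\exp(-2t^2/\sum a_i^2)$. By the moderate deviation theorem \cite[theorem 3.7.1]{Dembo}, if $x\to\infty$ and $x=o(\sqrt N)$, then $\ln\Pr\{\mathrm{Bin}(N,p)-Np\ge x\sqrt{Np(1-p)}\}\sim-x^2/2$. All bounds below hold with probability tending to one, uniformly in the indices.

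Let $\m x_r$ be the rows of $\C_*$, and define
\[
h=\sqrt{\frac{\ln K}N},\qquad\pi_r=\frac{\one^T\m x_r}N=p+d_r,\qquad g_{rs}=\frac{(\m x_r-p\one)^T(\m x_s-p\one)}N\quad(r\ne s).
\]
Hoeffding's inequality gives $|d_r|,|g_{rs}|\le2h$ and $K^{-1}\sum_rd_r=o(h)$. Since $\m x_r^T\m x_s/N=\pi_r\pi_s+g_{rs}-d_rd_s$ and $\|\m x_r\|^2=N\pi_r$,
\begin{equation}
z_{rs}=\pi_r\pi_s+2g_{rs}+O(h^2)\qquad(r\ne s).\label{zrs}
\end{equation}
Let $\nu=\sqrt{2p(1-p)}$ and $m=\lceil\ln K\rceil$. For fixed $\theta>0$ we have $\Pr\{d_r\ge\theta\nu h\}=K^{-\theta^2+o(1)}$. The $d_r$ are independent, so the $m$ largest of them all equal $(1+o(1))\nu h$. The definition of $N^*$ can be written as
\begin{equation}
(1-p^2)/K=p\nu h\sqrt{N/N^*}.\label{nstar}
\end{equation}
By theorems \ref{criterion} and \ref{randunique}, it remains to find the signs of $\m w=\Z^{-1}\one$.

\noindent\emph{Case 1}: $N\le(1-\xi)N^*$. Let $\mathcal T$ index the $m$ largest $d_r$, with ties broken by index. We first show that for every $s$,
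\begin{equation}
\frac1m\sum_{r\in\mathcal T\setminus\{s\}}g_{rs}=o(h),\qquad\frac1K\sum_{r\ne s}g_{rs}=o(h).\label{noise}
\end{equation}
Let $\mathcal R\not\ni s$ be a set of $j$ indices that is determined by the rows other than $s$. Put $\m v=\sum_{r\in\mathcal R}(\m x_r-p\one)$. Conditionally on those rows, $|(\m x_s-p\one)^T\m v|\le\|\m v\|\sqrt{2\ln K}$, except with probability at most $2K^{-4}$. The bound $|g_{rr'}|\le2h$ gives $\|\m v\|^2\le N(j+2j^2h)$. Therefore $|\sum_{r\in\mathcal R}g_{rs}|\le jh\sqrt{2/j+4h}$. For each $s$, apply this to the sets of the $m-1$ largest, the $m$ largest, and all of the $d_r$ with $r\ne s$. One of the first two sets is $\mathcal T\setminus\{s\}$, so eq.~\ref{noise} follows.

By eq.~\ref{zrs}--\ref{noise} and $z_{ss}=1\ge\pi_s^2$, every $s$ satisfies
\[
\frac1m\sum_{r\in\mathcal T}z_{rs}-\frac1K\sum_{r=1}^Kz_{rs}\ge p\nu h-\frac{1-\pi_s^2}K-o(h)\ge\big(1-\sqrt{1-\xi}-o(1)\big)p\nu h>0 .
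\]
Multiply the left side by $w_s$ and sum over $s$. As $\Z\m w=\one$, the result is $1-1=0$. Since $\m w\ne\m0$, some $w_s$ is negative.

\noindent\emph{Case 2}: $N\ge(1+\xi)N^*$. Now $Kh=O(1)$ and $K/\sqrt N\to0$. Condition on $\m x_s$, and apply Hoeffding's inequality to each choice of signs in $\sum_{r\ne s}\pm g_{rs}$. This gives $\sum_{r\ne s}|g_{rs}|\le K/\sqrt N$, except with probability at most $2^Ke^{-2K}$. By eq.~\ref{zrs},
\[
\Z=\boldsymbol\pi\boldsymbol\pi^T+(1-p^2)\I+\m E,
\]
where the absolute row sums of $\m E$ are $o(1)$. Put $\tau=\boldsymbol\pi^T\m w$ and $a=1-p\tau$. Then $((1-p^2)\I+\m E)\m w=a\one-\tau\m d$, and so
\begin{equation}
(1-p^2)w_r=a-\tau d_r+o(|a|+|\tau|/K).\label{wr}
\end{equation}
Multiply by $\pi_r$ and sum over $r$. Since $\sum_r\pi_rd_r=o(Kh)+O(Kh^2)=o(1)$, we get $(1-p^2)\tau=pKa+o(K|a|+|\tau|)$. Hence $a=(1-p^2+o(1))\tau/(pK)$, and $a+p\tau=1$ forces $\tau>0$. Eq.~\ref{nstar} and \ref{wr} now give
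\[
(1-p^2)w_r\ge\tau\,\frac{1-p^2}{pK}\Big(1-\frac1{\sqrt{1+\xi}}-o(1)\Big)>0 .\qedhere
\]
\end{proof}

\subsection{Unequal densities}

\begin{theorem}\label{unequal}
Fix $K$ and $p_1,\ldots,p_K$, and let $\Theta=\sum_sp_s(p_{\max}-p_s)/(1-p_s^2)$. With probability tending to one as $N\to\infty$, $\A$ is solvable if $\Theta<1$ and unsolvable if $\Theta>1$.
\end{theorem}
\begin{proof}
By the law of large numbers, $\Z\to\mathrm{diag}(1-p_r^2)+\m p\m p^T$. The limiting system $\Z\m w=\one$ has the solution $w_r=(1-\tau p_r)/(1-p_r^2)$, where $\tau=\Sigma_1/(1+\Sigma_2)$ and $\Sigma_j=\sum_sp_s^j/(1-p_s^2)$. The smallest numerator is $1-\tau p_{\max}=(1-\Theta)/(1+\Sigma_2)$. Apply theorems \ref{criterion} and \ref{randunique}.
\end{proof}

For example, one topic with probability $0.7$ and eight topics with probability $0.3$ give $\Theta=96/91$. Large datasets of this kind have a unique exact NMF, yet adding any sufficiently small orthogonality penalty leaves a problem with no solution.

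\section{Conclusions}

The orthogonality penalty does not always fix the scales of a nonnegative factorization. Starting with three factors and $3\times4$ data, UNMF and BNMF can have no solution, and the failure is stable under perturbation. For UNMF with small weights it is also the typical behavior of random data with many topics and too few documents, or with sufficiently unequal topic frequencies.

Existence and convergence need different remedies. For data of unit spectral norm, weights above 5 guarantee a solution, and weights slightly above 1 suffice when $K\ll\min(M,N)$. The additive update algorithms can diverge for all weights. For UNMF, any descent method has bounded iterates once the objective falls below $\alpha/2$, and this level cannot be raised.

We have not determined the supremum of the ratios $\alpha/\|\A\|_2^2$ at which UNMF can fail to have a solution. By theorems \ref{exist} and \ref{none}, it lies in $(0,5]$. Our theorems also do not say how often the divergence occurs on real datasets.

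\end{document}
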